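\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\lpriv}{\ell_{\mathit{priv}}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\fr}{\operatorname{fract}}
\newcommand{\Dur}{\mathit{Dur}}
\newcommand{\defProblem}[3]{\smallskip\noindent\fbox{\begin{minipage}{.95\columnwidth}
\textbf{#1}\\ \textsc{Input}: #2\\ \textsc{Problem}: #3\end{minipage}}\smallskip}

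\begin{document}

\title{Expiring opacity in parametric timed automata\\ with separated integer bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The execution time of a real-time system may reveal that a private state was entered shortly before completion.
Expiring opacity rules out such leaks, but the existence of timing parameters that ensure it is undecidable for parametric timed automata (PTAs).
We show that, for integer parameters, this undecidability is confined to valuations under which a large lower bound and a large upper bound of comparable size occur in the same strongly connected component.
For every PTA we compute a ratio~$K$ such that, on the integer valuations where such bounds differ by a factor of at least~$K$, the timed reachability relation is definable in linear arithmetic, with the parameters as variables.
On these valuations we synthesize exactly the parameters and expiration dates that ensure weak or full opacity.
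For L-PTAs and U-PTAs, with any number of clocks and parameters, this covers all integer valuations.
Two further results delimit the theorem: a single rational parameter makes the problem undecidable for L-PTAs and for U-PTAs, and no fixed ratio works for all PTAs.
\end{abstract}

\section{Introduction}\label{sec:intro}

An attacker who measures how long a system runs may learn what it did.
A designer can respond by tuning delays and timeouts, and therefore needs to know which values are safe.
Parametric timed automata (PTAs)~\cite{AHV93}, which are timed automata (TAs)~\cite{AD94} with unknown constants, are the standard model for this question.
We identify, in every PTA, a set of integer valuations on which it can be answered exactly.

\paragraph{Context and related works}
Opacity against an attacker who sees timed traces is undecidable for TAs~\cite{Cassez09}.
It is decidable if the attacker sees only the execution time~\cite{ALMS22}, and this \emph{execution-time opacity} (ET-opacity) is co-NEXPTIME-complete~\cite{DL26}.
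Following~\cite{AEYM21}, André, Lefaucheux and Marinho~\cite{ALM23} let the secret expire after $\Delta$ time units.
They solved most of the resulting problems for TAs, and left open the computation of the dates $\Delta$ that ensure full opacity.
For PTAs with rational parameters, they proved that the existence of an opaque valuation is undecidable.
This holds even for L/U-PTAs~\cite{HRSV02}, in which each parameter acts only as a lower bound or only as an upper bound.
They asked what happens over the integers.

One way to look for decidability is to limit the numbers of clocks and parameters, but this leaves little room.
Over the integers, exact synthesis for full ET-opacity is possible with one clock and one parameter, whereas emptiness is undecidable with one clock and enough parameters~\cite{AAL24}.
Even reachability is undecidable with three clocks and one parameter~\cite{BBLS15}, or with two clocks and two parameters~\cite{TW26}.

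Another way is to allow only lower-bound parameters (L-PTAs) or only upper-bound parameters (U-PTAs).
For these classes, the integer valuations that admit an accepting run can be computed~\cite{BL09}.
That result relies on monotonicity in the parameters, which opacity does not have (Example~\ref{ex:parity}).
Without monotonicity, undecidability can return, as it does for nested TCTL on U-PTAs~\cite{ALR18}.
To our knowledge, emptiness for weak and full ET-opacity was open for both classes, with or without expiration.

Our approach is closest to the theorem of Comon and Jurski~\cite{CJ99} (see also~\cite{QSW17}) that the reachability relation of a TA is definable in linear arithmetic.
Its parametric version is false in general, since a loop of duration $p$ defines divisibility by~$p$.

\paragraph{Contribution}
We prove that the parametric version does hold when lower and upper bounds are far apart.
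Consider a lower bound and an upper bound that occur on cycles of the same strongly connected component.
An integer valuation is \emph{$(C,K)$-separated} if, in every such pair, one bound is at most~$C$ or the two differ by a factor of at least~$K$.
Constraints outside cycles are unrestricted.
Time is dense throughout.
\begin{enumerate}
\item For every PTA and every $C$, we compute a ratio $K$ and a formula of linear arithmetic that defines the timed reachability relation on all $(C,K)$-separated valuations (Theorem~\ref{thm:reach}).
\item On separated valuations, we synthesize exactly the parameters and expiration dates that ensure weak or full opacity (Theorem~\ref{thm:opacity}).
This solves the emptiness and computation problems for L-PTAs and U-PTAs with integer parameters, whatever the numbers of clocks and parameters (Corollary~\ref{cor:onesided}).
The parameter-free case is the computation problem left open in~\cite{ALM23}.
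\item Integrality is needed: with one rational parameter, emptiness is undecidable for L-PTAs and for U-PTAs (Theorem~\ref{thm:rational}).
\item The ratio must depend on the PTA: for each fixed~$K$, emptiness over the integers is undecidable for L/U-PTAs whose opaque valuations are all $(1,K)$-separated (Theorem~\ref{thm:ratio}).
\end{enumerate}
The main step is an induction over the orders of magnitude of the bounds (Lemma~\ref{lem:elastic}).
It shows that long runs can be shortened and lengthened in steps whose size does not depend on the parameters.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problems} defines the problems and separated valuations.
Section~\ref{sec:timers} proves the main result on a discrete model, and Section~\ref{sec:synthesis} transfers it to PTAs and opacity.
Section~\ref{sec:undec} contains the undecidability results, and Section~\ref{sec:conclusion} concludes.

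\section{Preliminaries}\label{sec:prelim}

We write $\lfloor\tau\rfloor$ and $\fr(\tau)$ for the integral and fractional parts of a real~$\tau$.

\subsection{Parametric timed automata}

Fix finite sets of clocks and parameters.
A \emph{term} is an expression $\sum_i\alpha_ip_i+\beta$, where the $p_i$ are parameters and $\alpha_i,\beta\in\Z$.
We call the $\alpha_i$ its \emph{coefficients} and $\beta$ its \emph{constant}.
A \emph{guard} is a conjunction of atoms $x\bowtie e$, with $x$ a clock, $e$ a term and ${\bowtie}\in\{<,\le,=,\ge,>\}$.
The term $e$ is a \emph{lower bound} if ${\bowtie}\in\{=,\ge,>\}$, and an \emph{upper bound} if ${\bowtie}\in\{<,\le,=\}$.

\begin{definition}[PTA]
A PTA $\PP$ has finitely many locations, each with a guard called its invariant.
Among them are an initial location $\ell_0$, a private location $\lpriv$ and a final location $\ell_f\neq\lpriv$.
It has finitely many edges, each with a source, a guard, an action, a set of clocks to reset and a target.
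\end{definition}

A \emph{valuation} $v$ maps the parameters to $\N$ (integer valuation) or to $\Q_+$ (rational valuation).
Substituting it in $\PP$ gives a TA $v(\PP)$.
A \emph{state} of this TA is a pair $(\ell,\mu)$, where $\mu$ maps clocks to $\R_+$ and satisfies the invariant of~$\ell$.
A delay adds the same non-negative real to all clocks.
An edge can be taken when its guard holds, and sets the clocks it resets to~$0$.
Both kinds of step must lead to a state.
The \emph{timed reachability relation} $(\ell,\mu)\xrightarrow{d}(\ell',\mu')$ holds if a finite sequence of steps with total delay~$d$ leads from the first state to the second.

\begin{definition}[L/U-PTA~\cite{HRSV02}, L-PTA, U-PTA~\cite{BL09}]
A parameter is a \emph{lower-bound parameter} if its coefficient is non-negative in every lower bound and non-positive in every upper bound.
\emph{Upper-bound parameters} are defined with the opposite signs.
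In an L/U-PTA, every parameter is of one of these two kinds.
In an L-PTA all are lower-bound parameters, and in a U-PTA all are upper-bound parameters.
\end{definition}

\subsection{Linear arithmetic}

Presburger arithmetic is the first-order theory of $(\Z,+,<,0,1)$.
By \emph{linear arithmetic} we mean the first-order theory of $(\R,+,<,0,1)$ with a predicate for~$\Z$.
It contains Presburger arithmetic, defines integral and fractional parts, and is decidable~\cite{Weispfenning99}.

\section{Expiring opacity and separated valuations}\label{sec:problems}

\subsection{Expiring execution-time opacity}

A \emph{complete run} starts in $\ell_0$ with all clocks at~$0$ and ends as soon as it enters~$\ell_f$.
It is \emph{private} if it visits $\lpriv$, and \emph{public} otherwise.
The \emph{age} of a private run is the time from its last entry into $\lpriv$ to its end.
Given an expiration date $\Delta\in\R_+\cup\{+\infty\}$, a complete run is \emph{secret} if it is private and its age is at most~$\Delta$.
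All other complete runs are \emph{non-secret}.

\begin{definition}[$(\le\Delta)$-ET-opacity~\cite{ALM23}]
A TA is \emph{weakly $(\le\Delta)$-ET-opaque} if every duration of a secret run is the duration of a non-secret run.
It is \emph{fully $(\le\Delta)$-ET-opaque} if the converse holds as well.
\end{definition}

The two problems below can be posed over integer or over rational valuations.

\defProblem{The full (resp.\ weak) emptiness problem:}{A PTA $\PP$}{Decide whether no pair $(v,\Delta)$ makes $v(\PP)$ fully (resp.\ weakly) $(\le\Delta)$-ET-opaque}

\defProblem{The full (resp.\ weak) computation problem:}{A PTA $\PP$}{Describe the set of all such pairs in a formalism with decidable emptiness}

\begin{example}\label{ex:parity}
Consider an L-PTA whose private runs have age~$0$ and end at any integer time $d\ge p$.
Its public runs end at any integer time $d\ge p+1$, or at any even time.
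For integer $p$, it is weakly opaque exactly when $p$ is even.
Opacity is thus not monotone, and testing extreme valuations does not suffice.
\end{example}

\subsection{Separated valuations}

A \emph{component} of a PTA is a strongly connected component of its graph of locations.
An edge is \emph{internal} to a component that contains both its source and its target.
The bounds \emph{of an edge} are those in its guard and in the invariants of its source and target.
A \emph{competing pair} consists of a lower bound of an edge and an upper bound of an edge, where both edges are internal to the same component.

\begin{definition}[Separation]
Let $C\ge0$ and $K\ge1$ be integers.
Two integers $a,b$ are \emph{$(C,K)$-separated} if
\[\min(a,b)\le C\quad\text{or}\quad\max(a,b)\ge K\min(a,b).\]
An integer valuation is $(C,K)$-separated if the two values of every competing pair are.
\end{definition}

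\begin{example}
Take a self-loop with guard $l\le x\le u$ that resets~$x$, with $l\ge1$.
Its iterations take the durations $\bigcup_{j\in\N}[jl,ju]$.
For $u=l$ these are the multiples of~$l$, and linear arithmetic cannot define this relation.
For $u\ge2l$ the set is $\{0\}\cup[l,+\infty)$.
\end{example}

\begin{definition}[One-sided PTA]
A PTA is \emph{one-sided} if, in each component, either no upper bound of an internal edge has a positive coefficient, or no lower bound of an internal edge has one.
\end{definition}

L-PTAs and U-PTAs are one-sided.
So is a model that performs a loop with parametric timeouts, then an exact delay $x=p$, then a loop with parametric minimal waits.
In a one-sided PTA, let $C\ge0$ be at least the constant of every term.
Each competing pair then has a member whose value is at most~$C$.
Hence every integer valuation is $(C,K)$-separated, for every~$K$.

\section{Timer machines with separated thresholds}\label{sec:timers}

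We first work with a discrete model in which each bound has its own timer.

\subsection{Timer machines}

\begin{definition}[Timer machine]
A timer machine $\MM$ is a finite directed graph together with a finite set $Y$ of timers, each either \emph{lower} or \emph{upper}.
Each node declares each timer \emph{running} or \emph{idle}.
Each transition is labeled $\mathsf{tick}$, $\mathsf{skip}$, $\mathsf{start}(y)$ or $\mathsf{stop}(y)$.
The last two are the \emph{events} of~$y$.
They change $y$ from idle to running and from running to idle respectively, and no other change of status occurs.
\end{definition}

Fix \emph{thresholds} $\theta\in\N^Y$.
A \emph{configuration} consists of a node and a value in $\{0,\dots,\theta_y\}$ for each timer~$y$, equal to $0$ if $y$ is idle.
Values change as follows.
\begin{itemize}
\item A tick adds $1$ to each running timer, except that a lower timer at its threshold stays there. We call such a timer \emph{saturated}.
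\item A tick is forbidden if a running upper timer is at its threshold.
\item $\mathsf{stop}(y)$ sets $y$ to~$0$. If $y$ is a lower timer, it must be saturated beforehand.
\end{itemize}
We write $c\to_tc'$ if some run with $t$ ticks leads from $c$ to~$c'$.
A \emph{factor} of a run is a contiguous part of it.
A \emph{period} of $y$ is a maximal factor in which $y$ is running.

A \emph{submachine} is obtained by deleting transitions.
To \emph{forget} a timer is to drop its value and treat its events as skips.
The nodes are unchanged, so they still record its status.

A \emph{layering} is a partition $Y=G_0\uplus\dots\uplus G_k$ in which each $G_i$ with $i\ge1$ is non-empty and contains only lower timers or only upper timers.
With $\max\emptyset=0$, put
\[\Lambda_i=1+\max\{\theta_y\mid y\in G_0\cup\dots\cup G_i\}.\]
We say that $\theta$ is \emph{$(C,K)$-layered} if $\theta_y\le C$ for $y\in G_0$, and $\theta_y\ge K\Lambda_{i-1}$ for $y\in G_i$ and $i\ge1$.

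\subsection{Changing the duration of a long run}

The next lemma has two conclusions: long durations are periodic, and long runs can be routed through a bounded set of configurations.
The second allows us to cut and reconnect runs at the next layer, although the number of configurations grows with~$\theta$.

\begin{lemma}\label{lem:elastic}
Given $\MM$, a layering and $C$, one can compute positive integers $K,E,m$ with the following property.
For every $(C,K)$-layered $\theta$ there is a set of at most $E$ configurations, called \emph{hubs}, such that, if
\[c\to_tc',\qquad t,t'\ge E\Lambda_k,\qquad t\equiv t'\pmod m,\]
then some run from $c$ to $c'$ has $t'$ ticks and visits a hub.
\end{lemma}

\begin{proof}
We use induction on~$k$.
For $k=0$ there are finitely many vectors $\theta$ and finitely many configurations.
Each set $\{t\mid c\to_tc'\}$ is the set of lengths of a regular language, and so is effectively ultimately periodic.
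Take a common period~$m$, let every configuration be a hub, and take $E$ large enough.

Let $k\ge1$.
Call the timers of $G_k$ \emph{top} timers, let $s$ be their number, and let $\tmin$ be their least threshold.
Write $\Lambda=\Lambda_k$, which exceeds every threshold.
Let $\NN$ be the machine obtained by forgetting the top timers.
If they are lower timers, we also delete their events from~$\NN$.
Let $K_0,E_0,m$ be the constants for~$\NN$, and call its hubs \emph{old hubs}.
Put
\[T=E_0\Lambda_{k-1},\quad W=(2s+1)(T+m),\quad n=2E_0+1.\]
Choose $K\ge K_0$ with $K\ge(2m+3)(n+2)(2s+1)(E_0+m)$.
Every $(C,K)$-layered $\theta$ then satisfies
\begin{equation}\label{eq:gap}
(2m+3)(n+2)W\le\tmin<\Lambda.
\end{equation}
By induction, a run of $\NN$ with at least $T$ ticks can be \emph{retimed}: it can be replaced by a run of $\NN$ with the same endpoints that visits an old hub and has any prescribed number of ticks, provided this number is at least $T$ and has the same residue modulo~$m$.

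\smallskip\noindent\emph{Case 1: the top timers are lower timers.}
Put $E=(E_0m+1)(m+2)$.
The hubs of $\MM$ are the old hubs with every running top timer saturated.

Call a factor \emph{quiet} if it has no event of a top timer.
A quiet factor gives a run of~$\NN$.
Retiming it without reducing its number of ticks keeps the surrounding run valid, because no period of a top timer gets shorter.

A factor with fewer than $\tmin$ ticks cannot start a top timer and later stop it, so it has at most $2s$ events of top timers.
By~\eqref{eq:gap}, $2(2s+1)T<\tmin<\Lambda$.
Hence every factor with $\Lambda$ ticks contains a quiet factor with $2T$ ticks.

Take a run from $c$ to $c'$ with $t\ge E\Lambda$ ticks.
Write it as $\pi_1\cdots\pi_r\,\pi$, where $r\ge1$, each $\pi_i$ has $\Lambda$ ticks, and $\pi$ has between $\Lambda$ and $2\Lambda$ ticks.
In each $\pi_i$, choose a quiet factor $\alpha_i\beta_i$ in which $\alpha_i$ and $\beta_i$ have $T$ ticks each.
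Retime $\beta_i$ to $T$ ticks, and mark a visit to an old hub in it.
Retime $\alpha_i$ to $T+m\Lambda$ ticks.
This saturates all running top timers, so each marked configuration is now a hub of~$\MM$.

The new run still ends in~$c'$.
Indeed, a top timer that is running at the end was either last started in~$\pi$, or runs throughout $\pi$ and is saturated in both runs.

The first mark occurs within $(m+1)\Lambda$ ticks, consecutive marks are at most $(m+2)\Lambda$ ticks apart, and at most $3\Lambda$ ticks follow the last one.
Whenever two marks carry the same hub and are a multiple of $m$ ticks apart, delete the factor between them and merge them.
At most $E_0m$ marks remain.
The resulting run has $t_0\le E\Lambda$ ticks, with $t_0\equiv t\pmod m$, and is unchanged up to its first mark.
Finally, retime $\alpha_1$ so as to add $t'-t_0$ ticks.
This does not change the configuration at the first mark, and gives the required run.

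\smallskip\noindent\emph{Case 2: the top timers are upper timers.}
Put $E=n+3$.
A run of $\NN$ is a run of $\MM$ exactly when each period of each top timer $y$ has at most $\theta_y$ ticks.
For a period in progress at the beginning, the initial value of $y$ is included in this count.
Call a run of $\NN$ \emph{refreshing} if every top timer is idle in at least one of its configurations.
Every run of $\MM$ with at least $\Lambda$ ticks is refreshing.

We \emph{compress} such a run as follows.
Cut it at the first and the last idle configuration of each top timer.
This gives at most $2s+1$ segments, one of which has at least $T$ ticks by~\eqref{eq:gap}.
Retime each segment that has at least $T$ ticks to the least admissible number of ticks, which is below $T+m$.
The result is a refreshing run of $\NN$ that visits an old hub.
It has between $T$ and $W$ ticks, with the same residue modulo~$m$ as before.
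Moreover, for each top timer:
\begin{itemize}
\item[$(*)$] the number of ticks before its first idle configuration has not increased, nor has the number after its last one.
\end{itemize}

For each old hub $h$, fix a refreshing cycle $\sigma_h$ of $\NN$ at $h$ with between $T$ and $nW$ ticks, if one exists.
Since $\sigma_h$ is refreshing, the values of the top timers after $\sigma_h$ do not depend on their values before it.
By~\eqref{eq:gap} they are within the thresholds.
The configurations reached after these cycles are the hubs of~$\MM$; there are at most $E_0$ of them.

Take a run from $c$ to $c'$ with $t\ge E\Lambda$ ticks.
Write it as $\pi_0\cdots\pi_{n+1}\,\pi$, where each $\pi_i$ has at least $\Lambda$ ticks and $\pi$ has exactly~$\Lambda$.
Compress each $\pi_i$ into~$\pi_i'$.
We obtain a run of $\NN$ with $t_0\le(n+2)W+\Lambda$ ticks, where $t_0\equiv t\pmod m$.

Two of the $E_0+1$ factors $\pi'_1,\pi'_3,\dots,\pi'_n$ visit the same old hub~$h$.
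The cycle between these visits contains a whole compressed factor, so it is refreshing and has between $T$ and $nW$ ticks.
Thus $\sigma_h$ exists; let $g$ be its number of ticks.
As $t'\ge2\Lambda$, inequality~\eqref{eq:gap} gives $t'-t_0\ge2mg$.
We can therefore write
\[t'-t_0=jmg+g',\qquad j\ge1,\quad mg\le g'<2mg,\]
and $m$ divides~$g'$.
Retime $\sigma_h^m$ into a cycle $\sigma'$ at $h$ with $g'$ ticks.
Insert $\sigma_h^{jm}\sigma'$ at the first of the two visits to~$h$.
This run of $\NN$ has $t'$ ticks, and it remains to check the periods of each top timer.
\begin{itemize}
\item A period in progress at the beginning of $\pi_0'$, or at the beginning of~$\pi$, is no longer than in the original run, by~$(*)$.
\item Periods that start in $\pi$ are unchanged.
\item Any other period lies before $\pi$ and contains no whole copy of~$\sigma_h$.
It has at most $(n+2)W+2g+g'$ ticks, which is at most $\tmin$ by~\eqref{eq:gap}.
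\end{itemize}
So we have a run of~$\MM$.
It visits a hub after the first copy of~$\sigma_h$.
It ends in $c'$ because $\pi$ is refreshing and unchanged.
\end{proof}

\subsection{Definability}

A formula \emph{defines reachability} on a set of threshold vectors if, for each $\theta$ in that set, it holds of $(\theta,c,c',t)$ exactly when $c\to_tc'$.
Nodes are encoded as integers.

\begin{lemma}\label{lem:layered}
Given $\MM$, a layering and $C$, one can compute $K$ with the following property.
For every $D\ge1$, one can compute a Presburger formula that defines reachability on those $(C,K)$-layered $\theta$ that satisfy $\theta_y\le D\theta_z$ for all $y,z\in G_i$ and $i\ge1$.
\end{lemma}

\begin{proof}
We use induction on~$k$.
The case $k=0$ follows from ultimate periodicity, as above.
For $k\ge1$, keep the terms top timer, $\tmin$ and~$\Lambda$, and let $E,m$ be given by Lemma~\ref{lem:elastic}.
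Take $K\ge2$ at least as large as the ratio of that lemma, and as the ratios given by induction for all submachines of $\MM$ with the top timers forgotten.
This choice does not depend on~$D$.

We first define the \emph{short} runs, which are those with fewer than $\tmin$ ticks.
Mark the first and the last event of each top timer.
There are finitely many possible sequences of marked transitions; fix one.
In a short run, a lower top timer has at most a stop followed by a start, so all its events are marked.
The unmarked events of an upper top timer lie between its two marks.
Thus each piece between marks ranges over the runs of a known submachine.
With the top timers forgotten, these runs are definable by induction.

Conversely, consider a concatenation of such pieces and marked transitions with fewer than $\tmin$ ticks.
A period of an upper top timer that starts within it cannot exceed its threshold.
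So the concatenation is a run of $\MM$ exactly when no lower top timer is started and later stopped, and the periods of top timers in progress at the beginning respect their thresholds.
These conditions, and the final values of the top timers, are Presburger in~$\theta$, the initial values and the tick counts of the pieces.
Hence short runs are definable.

We have $\tmin\ge2$ and $\Lambda\le(D+1)\tmin$.
So every run with at most $(E+m)\Lambda$ ticks is a concatenation of $2(E+m)(D+1)$ short runs, some possibly empty.
This defines $c\to_tc'$ for $t\le(E+m)\Lambda$.
For larger~$t$, let $t'$ be the integer in $[E\Lambda,E\Lambda+m)$ that is congruent to $t$ modulo~$m$.
Lemma~\ref{lem:elastic}, applied in both directions, shows that $c\to_tc'$ if and only if $c\to_{t'}c'$.
\end{proof}

Call $\theta$ \emph{$(C,K)$-separated} if $\theta_y$ and $\theta_z$ are $(C,K)$-separated for every lower timer $y$ and upper timer~$z$.

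\begin{proposition}\label{prop:machine}
Given $\MM$ and $C$, one can compute $K$ and a Presburger formula that defines reachability on all $(C,K)$-separated threshold vectors.
\end{proposition}

\begin{proof}
Let $\kappa(C')$ be the largest ratio given by Lemma~\ref{lem:layered} for the bound~$C'$, over all layerings of~$Y$.
Put $C_0=C$ and $C_{j+1}=\kappa(C_j)(C_j+1)$, and let
\[K=2\max_{0\le j\le|Y|}\kappa(C_j),\qquad D=K^{|Y|}.\]
Let $\theta$ be $(C,K)$-separated.
One of the $|Y|+1$ disjoint intervals $(C_j,C_{j+1}]$, $0\le j\le|Y|$, contains no threshold.
Let $G_0$ consist of the timers with threshold at most~$C_j$.
Sort the other timers by increasing threshold, and open a new layer whenever a threshold is at least $K$ times the preceding one.

Consecutive thresholds in such a layer exceed $C$ and have ratio below~$K$.
By separation, their timers are of the same kind, so we have a layering.
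Ratios within each of these layers are at most~$D$.
The thresholds in $G_1$ exceed $C_{j+1}\ge\kappa(C_j)\Lambda_0$.
For $i\ge2$, those in $G_i$ are at least $K(\Lambda_{i-1}-1)\ge\kappa(C_j)\Lambda_{i-1}$.
So Lemma~\ref{lem:layered} applies to $\theta$ with the bound~$C_j$.

There are finitely many choices of $j$ and of the layering.
For each, the hypothesis of Lemma~\ref{lem:layered} is a Presburger condition on~$\theta$.
We take the disjunction, over all choices, of this condition conjoined with the corresponding formula.
\end{proof}

\section{Expiring opacity on separated valuations}\label{sec:synthesis}

\subsection{The timed reachability relation}

We begin with the reachability of a location.

\begin{proposition}\label{prop:location}
Given a PTA $\PP$, a location $\ell$ and $C\in\N$, one can compute $K$ and a Presburger formula $\psi$ such that, for every $(C,K)$-separated integer valuation~$v$, $\psi(v)$ holds if and only if $\ell$ is reachable in $v(\PP)$.
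\end{proposition}

\begin{proof}
Add a new initial location, with an edge to $\ell_0$ that resets all clocks.
This creates no competing pair.

\emph{From clocks to counters.}
We use the fractional part of the region construction~\cite{AD94}.
At time~$\tau$, let $r_x$ be the time of the last reset of~$x$, and let $n_x=\lfloor\tau\rfloor-\lfloor r_x\rfloor$.
Let $\omega$ be the ordering, with ties, of $0$, $\fr(\tau)$ and the numbers $\fr(r_x)$.
The value of $x$ is $n_x+\delta$, where $\delta=\fr(\tau)-\fr(r_x)$ lies in $(-1,1)$ and has a sign determined by~$\omega$.
Write $[\cdot]\in\{0,1\}$ for the truth value of a condition.
For an integer~$e$,
\begin{align*}
x\ge e&\iff n_x\ge e+[\delta<0],\\
x>e&\iff n_x\ge e+[\delta\le0],\\
x\le e&\iff n_x\le e-[\delta>0],\\
x<e&\iff n_x\le e-[\delta\ge0].
\end{align*}
So a lower or upper bound on $x$ becomes a test of the same kind on~$n_x$, shifted by at most~$1$.

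Build a finite graph on the pairs formed by a location and an ordering~$\omega$.
A skip moves $\fr(\tau)$ to a later position in~$\omega$.
A tick moves it to $0$ and increments every~$n_x$.
An edge of $\PP$ becomes a chain without ticks, which tests the source invariant and the guard, performs the resets while updating~$\omega$, and tests the target invariant.
Since invariants are convex, no other check is needed.
Every run of $v(\PP)$ gives a path whose tests succeed.
Conversely, such a path can be realized step by step, because $[0,1)$ is densely ordered and has no greatest element.

\emph{From counters to timers.}
We distinguish finitely many Presburger cases according to which tests have a negative bound.
In each case we delete the transitions that carry such an upper test, and replace the bound of such a lower test by~$0$.

For each edge of $\PP$ and each test in its chains, introduce a timer of the same kind, whose threshold is the bound of the test.
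Suppose the test concerns~$n_x$.
At each reset of $n_x$ the timer must be idle, and the machine may start it.
\begin{itemize}
\item An upper test requires the timer to be running. The machine may then stop it.
\item The first execution of a lower test after a reset of $n_x$ stops the timer. A flag in the node records this, and later executions are skips until the next reset.
\end{itemize}
Every test that the machine passes is true.
Conversely, the machine can follow any path with true tests.
It starts a timer exactly when its test will be executed before the next reset, and stops an upper timer at the last such execution.
We thus obtain a timer machine $\MM$ that reaches a node for $\ell$ if and only if $v(\PP)$ reaches~$\ell$.
Note that a timer is stopped only in the chains of its own edge.

\emph{Composing the components.}
For a component $S$ of~$\PP$, let $Y_S$ be the set of timers of its internal edges.
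Let $\MM_S$ be the submachine without the events of the other timers.
A run of $\PP$ enters each component at most once.
While it stays in~$S$, a timer outside $Y_S$ cannot be stopped, and so has at most one event.
Hence every run of $\MM$ is a concatenation of single transitions and runs of machines~$\MM_S$, with a computable bound on the number of pieces.

In a run of $\MM_S$, a timer outside $Y_S$ keeps its status.
Its final value, and the constraint it imposes if it is an upper timer, are Presburger in its initial value, its threshold and the number of ticks.
We may therefore forget these timers.
Apply Proposition~\ref{prop:machine} to each resulting machine with the bound $C+1$.
Let $K'$ be the largest ratio obtained, over all components and cases, and put $K=2K'+1$.

Let $v$ be $(C,K)$-separated.
A lower and an upper timer of $Y_S$ come from a competing pair, with values $a\le b$ in some order.
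If $a\le C$, one of the two thresholds is at most $C+1$.
Otherwise $a\ge1$ and $b\ge Ka$.
Then one threshold is at most $a+1\le2a$, and the other is at least $b-1\ge2K'a$.
So the thresholds of $Y_S$ are $(C+1,K')$-separated, and the formulas of Proposition~\ref{prop:machine} are correct for~$v$.
Composing them gives~$\psi$.
\end{proof}

Since guards outside cycles are unrestricted, clock values and durations can themselves be treated as parameters.

\begin{theorem}\label{thm:reach}
Given a PTA $\PP$ and $C\in\N$, one can compute $K$ and formulas $\varphi_{\ell,\ell'}$ of linear arithmetic such that, for every $(C,K)$-separated integer valuation~$v$,
\[\varphi_{\ell,\ell'}(v,\mu,\mu',d)\iff(\ell,\mu)\xrightarrow{d}(\ell',\mu')\text{ in }v(\PP).\]
\end{theorem}

\begin{proof}
Let $H$ be the number of clocks and $q=2H+2$.
Represent $(\mu,\mu',d)$ by the $2H+1$ instants $-\mu(x)$, $d-\mu'(x)$ and~$d$.
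Call two such tuples equivalent if they have the same integral parts, the same ordering of fractional parts and the same null fractional parts.
This equivalence is definable in linear arithmetic, and each class contains a tuple with entries in $\frac1q\Z$.

Two equivalent tuples are related by an increasing bijection $f$ of $\R$ with $f(0)=0$ and $f(\tau+1)=f(\tau)+1$.
Such a map preserves the comparison of any difference of two instants with any integer.
Clock values are differences of instants, so applying $f$ to all instants of a sequence of steps of $v(\PP)$ gives another such sequence.
Timed reachability is therefore constant on each class, and it suffices to define it on $\frac1q\Z$.

Multiply every term of~$\PP$, and the bound~$C$, by~$q$.
This preserves separation, and we now need only integer values of $\mu$, $\mu'$ and~$d$.
Treat these values as new parameters, and add a new clock~$z$.
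Add a new initial location with an unguarded self-loop for each clock, which resets that clock.
All clock valuations are reachable there.
Add an edge from this location to $\ell$ with guard $\bigwedge_xx=\mu(x)$, which resets~$z$.
Add an edge from $\ell'$ to a new target with guard $z=d\wedge\bigwedge_xx=\mu'(x)$.

The target is reachable exactly when $(\ell,\mu)\xrightarrow{d}(\ell',\mu')$.
No competing pair has been added, so Proposition~\ref{prop:location} applies.
Take the largest $K$ over all pairs $(\ell,\ell')$.
\end{proof}

\subsection{Synthesis of parameters and expiration dates}

\begin{theorem}\label{thm:opacity}
Given a PTA $\PP$ and $C\in\N$, one can compute $K$ and a description in linear arithmetic of all pairs $(v,\Delta)$ such that $v$ is a $(C,K)$-separated integer valuation and $v(\PP)$ is fully (resp.\ weakly) $(\le\Delta)$-ET-opaque.
\end{theorem}

\begin{proof}
Delete the edges that leave~$\ell_f$.
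Record in the locations whether $\lpriv$ has been visited.
Add a clock that is reset on entering $\lpriv$, and a clock that is reset on entering~$\ell_f$; neither is ever tested.
Each component of the new PTA projects into a component of~$\PP$, so no competing pair is added.

Complete runs are those that reach $\ell_f$ with the second new clock at~$0$.
The age of a private run is then the value of the first one.
Theorem~\ref{thm:reach} thus gives $K$ and two formulas, correct on $(C,K)$-separated valuations.
The formula $\mathit{Pub}(v,d)$ says that a public run has duration~$d$, and $\mathit{Priv}(v,d,a)$ says that a private run has duration $d$ and age~$a$.
For finite~$\Delta$, put
\begin{align*}
\mathit{Sec}&:=\exists a\,(a\le\Delta\wedge\mathit{Priv}(v,d,a)),\\
\mathit{Non}&:=\mathit{Pub}(v,d)\vee\exists a\,(a>\Delta\wedge\mathit{Priv}(v,d,a)).
\end{align*}
Weak opacity is $\forall d\,(\mathit{Sec}\rightarrow\mathit{Non})$, and full opacity is $\forall d\,(\mathit{Sec}\leftrightarrow\mathit{Non})$.
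For $\Delta=+\infty$, use a second formula in which $a\le\Delta$ is replaced by true and $a>\Delta$ by false.
Finally, conjoin the Presburger condition that $v$ is $(C,K)$-separated.
\end{proof}

\begin{corollary}\label{cor:onesided}
Over integer valuations, the full and weak computation problems are solvable for one-sided PTAs, and the full and weak emptiness problems are decidable.
This holds in particular for L-PTAs and U-PTAs, with any number of clocks and parameters.
\end{corollary}

\begin{proof}
Take $C\ge0$ at least the constant of every term.
All integer valuations are then separated, so Theorem~\ref{thm:opacity} describes all solutions.
Linear arithmetic is decidable.
\end{proof}

A TA is a one-sided PTA without parameters, so its set of expiration dates for full opacity is computable.
This answers the question of~\cite{ALM23}.
In that special case, the theorem of~\cite{CJ99} could replace Theorem~\ref{thm:reach}.

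\begin{remark}
Fix $N$, and suppose that the attacker also sees the first $N$ observable actions and their times, in the spirit of~\cite{ADL24}.
Theorem~\ref{thm:opacity} and Corollary~\ref{cor:onesided} still hold.
It suffices to record these actions in the locations and to reset a new untested clock at each of them.
The universal quantifier then ranges over the recorded actions and the final values of these clocks, as well as over~$d$.
\end{remark}

\section{Limits of decidability}\label{sec:undec}

Both results of this section come from one reduction.
For a PTA $\SA$ and a given valuation, let $\Dur(\SA)$ be the set of durations of its complete runs.

Inclusion of duration sets reduces to opacity.
Given PTAs $\SA$ and $\TB$ over the same clocks and parameters, build a PTA that executes one of the two.
After $\SA$, it goes through $\lpriv$ to $\ell_f$ without delay.
After $\TB$, it goes to $\ell_f$ without delay, either through $\lpriv$ or directly.
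All private runs have age~$0$.
So for every~$\Delta$, the secret durations are $\Dur(\SA)\cup\Dur(\TB)$ and the non-secret durations are $\Dur(\TB)$.
Weak and full opacity are both equivalent to $\Dur(\SA)\subseteq\Dur(\TB)$.

We reduce from the halting problem for deterministic two-counter machines started with null counters, which is undecidable~\cite{Minsky67}.
We store numbers in the phases of periodically reset clocks, a technique familiar from~\cite{HKPV98}.
A lower bound alone cannot make an increment exact.
The inclusion compensates for this by requiring a run with as many increments as possible.

\begin{lemma}\label{lem:minsky}
From a two-counter machine, one can build PTAs $\SA$ and $\TB$ with six clocks, two parameters $a,b$ and no invariants, whose atoms have the forms $x=2b$, $x\le b$ and $x\ge2b+a$, such that for all positive rationals $a,b$:
\begin{enumerate}
\item if $\Dur(\SA)\subseteq\Dur(\TB)$, then the machine halts;
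\item if the machine halts within $k\ge1$ steps and $b=ka$, then $\Dur(\SA)\subseteq\Dur(\TB)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A clock $z$ divides time into \emph{frames}, each ended by an edge that has guard $z=2b$ and resets~$z$.
The other five clocks are \emph{markers}.
Nothing else happens in the first frame.
In a \emph{working frame}, each marker is reset exactly once, under the guard $z\le b$.
One marker $y$ is \emph{advanced}, which means that its reset has the guard $y\ge2b+a$.
The reset of every other marker $y'$ has the guard $y'=2b$.

The \emph{phase} of a marker is the value of $z$ at its last reset, and is initially~$0$.
Phases lie in $[0,b]$.
In a working frame, the phase of the advanced marker grows by at least~$a$, and the others are unchanged.
Put $k=\lfloor b/a\rfloor$.
Each marker can be advanced $k$ times and no more.

Let $\mathcal F$ perform the first frame and then any number of working frames, with any choice of advanced markers and any order of resets.
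Then
\[\Dur(\mathcal F)=\{2b(n+1)\mid0\le n\le5k\}.\]
The automaton $\mathcal G$ behaves similarly, but its working frames first simulate the counter machine, one instruction per frame.
Each counter has two markers $y^+$ and~$y^-$.
Its value is the number of advances of $y^+$ minus the number of advances of~$y^-$.
\begin{itemize}
\item An increment advances $y^+$.
\item A decrement advances $y^-$, and resets $y^-$ before~$y^+$, possibly with no delay in between.
\item A successful zero test advances the fifth marker, and resets $y^+$ and $y^-$ on the same edge.
\end{itemize}
After the halting instruction, $\mathcal G$ performs any number of arbitrary working frames and terminates.

Let $\SA$ be $\mathcal F$ followed by one empty frame.
Let $\TB$ choose between $\mathcal F$, and $\mathcal G$ followed by one empty frame.
The only element of $\Dur(\SA)$ outside $\Dur(\mathcal F)$ is $2b(5k+2)$.
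So the inclusion holds if and only if $\mathcal G$ has a complete run with $5k$ working frames.

In such a run, every marker is advanced exactly $k$ times.
Since $b<(k+1)a$, its phase after $j$ advances lies in
\[[ja,\;b-(k-j)a]\subseteq[ja,\;(j+1)a).\]
Equal phases therefore imply equal numbers of advances, so every zero test is correct.
After a decrement, the phase of $y^-$ is at most that of~$y^+$, so the counter was positive before it.
The simulation is thus faithful, and the machine halts.

Conversely, suppose that the machine halts within $k$ steps and $b=ka$.
Simulate it with advances of exactly~$a$, and then advance each marker until it has been advanced $k$ times.
This run has $5k$ working frames.
\end{proof}

Below, $2+\Dur(\SA)$ is realized by waiting two time units, resetting all clocks and executing~$\SA$, and likewise for~$\TB$.
A condition $e\le0$ on the parameters is tested at time~$0$ by the guard $x=0\wedge x\ge e$, and $e<0$ by $x=0\wedge x>e$.

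\subsection{Rational parameters}

\begin{theorem}\label{thm:rational}
Over rational valuations, the full and weak emptiness problems are undecidable for L-PTAs, and for U-PTAs, with six clocks and one parameter.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:minsky}, put $b=1$, and put either $a=p$ or $a=1-p$.
Build PTAs with the duration sets
\[\{0\mid a\le0\}\cup(2+\Dur(\SA))\quad\text{and}\quad2+\Dur(\TB).\]
The first is included in the second exactly when $a>0$ and $\Dur(\SA)\subseteq\Dur(\TB)$.
Both choices of $a$ can take every value $1/k$ with $k\ge1$.
By Lemma~\ref{lem:minsky}, the inclusion holds for some $p\in\Q_+$ if and only if the machine halts.

The term $a$ occurs only in lower bounds, with a positive sign.
The reduction to opacity thus gives an L-PTA for $a=p$, and a U-PTA for $a=1-p$.
\end{proof}

\subsection{A fixed ratio}

The next proof splits a parameter into a lower and an upper copy, as in~\cite{JLR15,ALMS22,ALM23}.
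It then divides each long wait into shorter ones.

\begin{theorem}\label{thm:ratio}
Fix an integer $K\ge1$.
Over integer valuations, the full and weak emptiness problems are undecidable for L/U-PTAs with two parameters.
This holds even for instances in which every valuation that is opaque for some $\Delta$ is $(1,K)$-separated.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:minsky}, put $a=1$ and write each equality as two inequalities.
We use two parameters $l$ and~$u$.
Replace $b$ by $u$ in every upper bound.

The remaining atoms have the form $x\ge2b+\beta$ with $\beta\in\{0,1\}$.
Give each clock $x$ a companion clock $x'$ and a counter in $\{0,\dots,2K\}$, stored in the location.
Both are reset together with~$x$.
Whenever the counter is below~$2K$, an additional edge with guard $x'\ge l$ may increment it and reset~$x'$.
Replace $x\ge2b+\beta$ by the requirement that the counter equal $2K$ and $x'\ge\beta$.
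This requirement implies $x\ge2Kl+\beta$.
It is equivalent to this inequality if the additional edges are taken as early as possible.
So when $u=Kl$, the resulting PTAs $\SA'$ and $\TB'$ have the same durations as $\SA$ and $\TB$ with $b=u$.

Now build PTAs with the duration sets
\begin{gather*}
\{0\mid l\le0\text{ or }Kl-u<0\}\cup\{1\}\cup(2+\Dur(\SA')),\\
\{1\mid Kl-u\le0\}\cup(2+\Dur(\TB')).
\end{gather*}
In both, $l$ is a lower-bound parameter and $u$ is an upper-bound parameter.
The first set is included in the second exactly when $l\ge1$, $u=Kl$ and $\Dur(\SA')\subseteq\Dur(\TB')$.
By Lemma~\ref{lem:minsky}, this happens for some integer valuation if and only if the machine halts.

On internal edges, the lower bounds are $0$, $1$ and~$l$, and the upper bounds are $u$ and~$2u$.
Every valuation with $u=Kl$ is therefore $(1,K)$-separated.
\end{proof}

Consequently, the ratio in Theorems~\ref{thm:reach} and~\ref{thm:opacity} cannot be chosen independently of the PTA, even for $C=1$.

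\section{Conclusion and perspectives}\label{sec:conclusion}

\paragraph{Conclusion}
With integer parameters, the timed reachability relation of a PTA is linear wherever its large competing bounds are sufficiently far apart.
On these valuations, expiring opacity can be synthesized exactly.
For L-PTAs and U-PTAs this covers every integer valuation, whereas one rational parameter already makes emptiness undecidable.

\paragraph{Summary}
Table~\ref{tab:summary} collects the results.
Each entry holds for both weak and full opacity.
The symbol $\surd$ means that emptiness is decidable and computation is solvable, and $\times$ means that neither is.

\begin{table}[t]
\centering
\caption{Emptiness and computation for expiring ET-opacity}
\label{tab:summary}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Class} & \textbf{Integer} & \textbf{Rational}\\\hline
TA & \multicolumn{2}{c|}{$\surd$ (Cor.~\ref{cor:onesided})}\\\hline
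L-PTA & $\surd$ (Cor.~\ref{cor:onesided}) & $\times$ (Thm.~\ref{thm:rational})\\\hline
U-PTA & $\surd$ (Cor.~\ref{cor:onesided}) & $\times$ (Thm.~\ref{thm:rational})\\\hline
One-sided PTA & $\surd$ (Cor.~\ref{cor:onesided}) & $\times$ (Thm.~\ref{thm:rational})\\\hline
PTA, separated with computed $K$ & $\surd$ (Thm.~\ref{thm:opacity}) & not defined\\\hline
L/U-PTA & $\times$ (Thm.~\ref{thm:ratio}) & $\times$~\cite{ALM23}\\\hline
\end{tabular}
\end{table}

\paragraph{Perspectives}
We have not tried to optimize the ratio $K$ or the size of the formulas, and our construction makes both very large.
The exact complexity of emptiness for L-PTAs and U-PTAs over the integers remains open, and an implementation would need much smaller ratios.
We also do not know how many of the six clocks of Theorem~\ref{thm:rational} are necessary.

\end{document}
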